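# Polynomial lookahead. A one-induction proof of convergence in the strongly convex case

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial Dynamic Modification (PDM) repeatedly restarts stochastic gradient descent from a weighted average of its iterates. The main theorem of Beliakov (2022) states that on smooth strongly convex problems PDM converges linearly up to an explicit noise level. We give a short proof that follows the conditional means of the iterates. Their squared norms obey a single convexity inequality, so one induction replaces the separate analyses of second moments and cross terms. The assumptions and the range of step sizes are unchanged, and both coefficients of the bound are at least as good as the original ones.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

when only noisy gradients of $f$ are available. With a constant step size, stochastic gradient descent (SGD) (Robbins and Monro (1951)) reaches only a neighbourhood of the solution. Averaging the iterates is one way to shrink that neighbourhood.

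Lookahead (Zhang et al. (2019)) averages the two endpoints of each block of SGD steps. Wang et al. (2020) treat it for non-convex objectives, Li and Lei (2025) bound its excess risk for convex and strongly convex ones, and Jiang et al. (2026) view it as a fixed-point iteration. Beliakov (2022) introduced PDM, which averages the whole block with arbitrary weights, and proved its convergence in Theorem 5.9 of that thesis. This is the closest earlier work, and it contains the only proof of the theorem that we know.

The difficulty of the theorem is the correlation between the iterates of a block. The original proof has two stages. It first bounds second moments (Lemmas 5.6 and 5.7 there). It then derives another recursion for inner products, unrolls it into geometrically weighted sums, and substitutes the first bound into them (Lemma 5.8).

We work with a different quantity. Let $x_j$ be the error of the $j$-th iterate of the block, let $\mathbb E_i$ denote conditional expectation given the first $i$ steps, and put

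$$D_{i,j}=\mathbb E\|\mathbb E_i x_j\|^2 .$$

These numbers satisfy a closed recursion and include the second moments as their diagonal. Their weighted average bounds the error of PDM. As a result, no recursion for inner products is needed and nothing has to be unrolled.

The splitting of the gradient step in Lemma 4.1 is taken from Beliakov (2022), and we reprove it. Controlling a sum of dependent terms by norms of conditional expectations is a classical idea in probability (McLeish (1975); Peligrad and Utev (2005)). Our contribution is the observation that combining the two reduces the theorem to one induction.

## 2. Problem setup and assumptions

We keep the two assumptions of Beliakov (2022).

**Assumption 1.** The function $f$ is twice continuously differentiable, and for some $0<\mu\le L$ its Hessian satisfies

$$\mu I\preceq H(x)\preceq LI\qquad\forall x\in\mathbb R^n .$$

The minimizer of $f$ is denoted by $\phi^*$.

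**Assumption 2.** A query at $x$ returns $\nabla F(x)=\nabla f(x)+\xi$, where, conditionally on the history before the query,

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2 .$$

The thesis leaves the conditioning implicit in this assumption and uses it in its Lemmas 5.6 and 5.8.

## 3. Lookahead and Polynomial Dynamic Modification

Fix a starting point $\phi_0\in\mathbb R^n$, a step size $\gamma>0$, and weights $a_0,\dots,a_k\ge0$ with sum $1$. One slow iteration of PDM maps $\phi_t$ to $\phi_{t+1}$ as follows:

$$
\begin{aligned}
\theta_{t+1,0}&=\phi_t,\\
\theta_{t+1,j+1}&=\theta_{t+1,j}-\gamma\nabla F(\theta_{t+1,j}),\qquad j=0,\dots,k-1,\\
\phi_{t+1}&=\sum_{j=0}^k a_j\theta_{t+1,j}.
\end{aligned}
$$

Lookahead is the case $a_0=1-\alpha$, $a_k=\alpha$.

## 4. Strongly convex case

From now on $0<\gamma\le\frac2{L+\mu}$. Put

$$m=1-\gamma\frac{L+\mu}2,\qquad b=\gamma\frac{L-\mu}2,\qquad q=m+b=1-\gamma\mu .$$

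Then $m,b\ge0$ and $0\le q<1$. As usual, $q^0=1$ and $\binom02=\binom12=0$.

Fix $t$ and write

$$x_j=\theta_{t+1,j}-\phi^*,\qquad r=\mathbb E\|\phi_t-\phi^*\|^2,\qquad s=\gamma^2\sigma^2 .$$

Let $\xi_j$ be the noise in the query at $\theta_{t+1,j}$. Let $\mathcal F_j$ be the history before that query, and set $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Thus $x_0,\dots,x_j$ are $\mathcal F_j$-measurable, and $\mathbb E_i\xi_j=0$ for $i\le j$.

### 4.1. Hessian reformulation

**Lemma 4.1.** *For $0\le j<k$ there is an $\mathcal F_j$-measurable vector $u_j$ such that*

$$x_{j+1}=mx_j+bu_j-\gamma\xi_j,\qquad \|u_j\|\le\|x_j\| . \tag{2}$$

*Proof.* Since $\nabla f(\phi^*)=0$, we have $\nabla f(\phi^*+x_j)=Sx_j$ with $S=\int_0^1H(\phi^*+\tau x_j)\,d\tau$. Hence

$$x_{j+1}=mx_j+\gamma\Big(\frac{L+\mu}2I-S\Big)x_j-\gamma\xi_j .$$

The matrix $S$ is symmetric with eigenvalues in $[\mu,L]$, so the middle term has norm at most $b\|x_j\|$. Write it as $bu_j$, taking $u_j=0$ if $b=0$. □

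In particular, all iterates are square integrable.

### 4.2. PDM analysis

Recall that $D_{i,j}=\mathbb E\|\mathbb E_ix_j\|^2$. For $i\ge j$ we have $D_{i,j}=D_{j,j}=\mathbb E\|x_j\|^2$, so only the case $i\le j$ needs an estimate.

**Lemma 4.2.** *For $0\le i\le j\le k$,*

$$D_{i,j}\le q^{2j}r+s\left(i+b\binom{j-i}2\right).$$

*Proof.* We use induction on $j$, starting from $D_{0,0}=r$. Suppose the claim holds for some $j<k$ and all $i\le j$.

Let $i\le j$. By (2),

$$\mathbb E_ix_{j+1}=m\,\mathbb E_ix_j+b\,\mathbb E_iu_j,\qquad \mathbb E\|\mathbb E_iu_j\|^2\le\mathbb E\|u_j\|^2\le D_{j,j}.$$

The convexity inequality $\|my+bz\|^2\le(m+b)(m\|y\|^2+b\|z\|^2)$ therefore gives

$$D_{i,j+1}\le q\,(mD_{i,j}+bD_{j,j}). \tag{3}$$

Put $\ell=j-i$ and insert the induction hypothesis:

$$D_{i,j+1}\le q^2(q^{2j}r+si)+sb\left(qm\binom\ell2+q\ell\right)\le q^{2j+2}r+s\left(i+b\binom{\ell+1}2\right).$$

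This is the claim for $(i,j+1)$.

It remains to treat $i=j+1$. The two terms in $x_{j+1}=\mathbb E_jx_{j+1}-\gamma\xi_j$ are orthogonal in $L^2$, so

$$D_{j+1,j+1}\le D_{j,j+1}+s. \tag{4}$$

By the case $i=j$ just proved, the right side is at most $q^{2j+2}r+s(j+1)$. □

We can now prove the main theorem. Inequality (6) below is Theorem 5.9 of Beliakov (2022).

**Theorem 4.3.** *Under Assumptions 1 and 2, for $0<\gamma\le\frac2{L+\mu}$,*

$$\mathbb E\|\phi_{t+1}-\phi^*\|^2\le r\sum_{j=0}^ka_jq^{2j}+s\left(\sum_{i,j=0}^ka_ia_j\min(i,j)+b\sum_{i<j}a_ia_j\binom{j-i}2\right). \tag{5}$$

*In particular,*

$$
\begin{aligned}
\mathbb E\|\phi_{t+1}-\phi^*\|^2\le{}&\Big(\sum_{i=0}^ka_i^2(1-\gamma\mu)^{2i}+\sum_{i<j}2a_ia_j(1-\gamma\mu)^{2i}\Big)\,\mathbb E\|\phi_t-\phi^*\|^2\\
&+\gamma^2\sigma^2\Big(\sum_{i=0}^ka_i^2\frac{2i}{2-\gamma\mu}+\sum_{i<j}2a_ia_j\Big(\frac{2i}{2-\gamma\mu}+\gamma\frac{L-\mu}4\,\frac{(j-i)(j-i-1)}{2-\gamma\mu}\Big)\Big).
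\end{aligned}\tag{6}
$$

*Proof.* For $i\le j$ the vector $x_i$ is $\mathcal F_i$-measurable and $\mathbb E\|x_i\|^2=D_{j,i}$. Hence

$$2\,\mathbb E\langle x_i,x_j\rangle=2\,\mathbb E\langle x_i,\mathbb E_ix_j\rangle\le D_{j,i}+D_{i,j}.$$

The outer expressions are symmetric in $i$ and $j$, so

$$\mathbb E\|\phi_{t+1}-\phi^*\|^2=\mathbb E\Big\|\sum_ja_jx_j\Big\|^2\le\sum_{i,j}a_ia_jD_{i,j}. \tag{7}$$

Lemma 4.2 and $\sum_ia_i=1$ turn (7) into (5).

To obtain (6), compare coefficients. The coefficient of $r$ in (6) is

$$\sum_{i,j}a_ia_jq^{2\min(i,j)}\ge\sum_ja_jq^{2j}.$$

Since $b\binom\ell2=\gamma\frac{L-\mu}4\ell(\ell-1)$, the noise term of (6) is exactly that of (5) multiplied by $\frac2{2-\gamma\mu}\ge1$. □

If $a_0<1$, the coefficient of $r$ is less than $1$ in both bounds. PDM then converges linearly up to a noise level.

Note that (7) refines Jensen's inequality, which is what one gets on replacing each $D_{i,j}$ by $D_{j,j}$. The refinement is needed. For $k=1$, $a_1=\alpha$ and $r=0$, Jensen's inequality gives only $\alpha s$, while the right side of (6) is at most $2\alpha^2s$.

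### 4.3. Limit noise

The proof of the theorem is complete. We add a by-product of keeping all the contraction factors in (3). Put

$$\rho=\sum_{j=0}^ka_jq^{2j},\qquad V=\frac s{1-q^2},\qquad g_\ell=s\sum_{h=0}^{\ell-1}(qm)^h .$$

Here $V$ is the limit noise of SGD on $\frac\mu2\|x-\phi^*\|^2$ when the gradient noise has variance exactly $\sigma^2$.

**Corollary 4.4.** *If $a_0<1$, then*

$$\limsup_{t\to\infty}\mathbb E\|\phi_t-\phi^*\|^2\le V-\frac1{1-\rho}\sum_{i<j}a_ia_jg_{j-i}.$$

*Proof.* Let $v_j=q^{2j}r+(1-q^{2j})V$. Then $v_{j+1}=q^2v_j+s$ and $g_{\ell+1}=qm\,g_\ell+s$, with $v_0=r$ and $g_0=0$.

We claim that $D_{i,j}\le v_j-g_{j-i}$ for $i\le j$. This holds for $j=0$. If it holds for $j$, then (3) gives, for $i\le j$,

$$D_{i,j+1}\le q^2v_j-qm\,g_{j-i}=v_{j+1}-g_{j+1-i},$$

and (4) gives $D_{j+1,j+1}\le v_{j+1}-g_1+s=v_{j+1}$. This proves the claim.

Now (7) yields

$$\mathbb E\|\phi_{t+1}-\phi^*\|^2\le\rho\,\mathbb E\|\phi_t-\phi^*\|^2+(1-\rho)V-\sum_{i<j}a_ia_jg_{j-i}.$$

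Since $\rho<1$, iterating in $t$ finishes the proof. □

So if $\sigma>0$ and at least two weights are positive, the worst-case limit noise of PDM is strictly below that of SGD. This comparison is at equal step size, and it does not compare the methods at equal rates of convergence.

## 5. Conclusion

The convergence theorem for PDM follows from one induction on the squared norms of the conditional means of the iterates. Once the gradient step is split as in (2), the argument uses only convexity of the squared norm and orthogonality of the noise to the past. It covers all weights and step sizes of the original theorem. Its contraction factor is no larger, and its noise term is $1-\gamma\mu/2$ times the original one.

## References

A. Beliakov. *Polynomial lookahead. Reformulation of convex optimization problems in terms of hessian.* Bachelor's thesis, Saint-Petersburg State University, 2022.

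T. Jiang, T. Yang, Y. Chi, A. Cutkosky, D. Kallusky, A. Defazio, and L. Xiao. Optimizers through the lens of fixed-point iterations. arXiv:2612.29715, 2026.

K. Li and Y. Lei. Generalization and optimization of SGD with Lookahead. arXiv:2509.15776, 2025.

D. L. McLeish. A maximal inequality and dependent strong laws. *The Annals of Probability*, 3(5):829–839, 1975.

M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *The Annals of Probability*, 33(2):798–815, 2005.

H. Robbins and S. Monro. A stochastic approximation method. *The Annals of Mathematical Statistics*, 22(3):400–407, 1951.

J. Wang, V. Tantia, N. Ballas, and M. Rabbat. Lookahead converges to stationary points of smooth non-convex functions. In *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2020.

M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: k steps forward, 1 step back. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1907.08610.
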